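# Subspace Estimation from Local Patches: A High-Dimensional Analysis and a Ricci Flow Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Eldar and Lu showed that independently missing entries affect Oja's method, GROUSE and simplified PETRELS, in high dimensions, only by lowering the signal-to-noise ratio. We ask what these algorithms do when each sample reveals one contiguous patch instead. We first prove a scaling limit, with error $O(n^{-1/2})$, for masks with arbitrarily dependent entries. It covers full PETRELS and proves its empirically observed equivalence with the simplified version under independent masks. For a rank-one signal and small patches, the dynamics then converge to explicit PDEs. On a uniformly bright image and with small steps, Oja's method and GROUSE perform two-dimensional Ricci flow, while full PETRELS solves a heat equation. On a nonuniform image the two versions of PETRELS separate. The full version converges to a Gibbs density that favors dim regions, and its correlation with the signal can become arbitrarily small even when it starts at the truth.

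## I. Introduction

Many sensing systems see one piece of a large scene at a time. A camera pans, a microscope moves its field of view, or a sensor network wakes up one neighborhood. The resulting stream has many missing entries, and they are far from independent.

Oja's method [2], GROUSE [3] and PETRELS [4] are standard tools for learning a subspace from an incomplete stream. Wang, Eldar and Lu [1] found their exact high-dimensional dynamics for masks with i.i.d. entries. In the limiting ODEs, the subsampling ratio $\alpha$ and the signal strength $\lambda$ occur only through $\alpha\lambda^2$.

Two details of that work lead to our question. It analyzes a simplified PETRELS and reports, from experiments, that the full algorithm behaves the same way. Its ODEs also show that noise makes the PETRELS iterate grow steadily. This growth is harmless there, because scale does not affect the span. A patch, however, determines the signal only up to a scale of its own, so different parts of the estimate might grow at different rates. *How do the algorithms reconcile the scales of different patches, and do they succeed?*

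We make three contributions.

1. *A scaling limit for dependent masks.* Theorem 1 treats every fixed rank, with constants that do not depend on the law of the mask. Corollary 1 extends the ODEs of [1] to balanced masks and to full PETRELS.

2. *Geometric flows.* Theorem 2 shows that, for rank one and small patches, the energy density of the estimate solves a parabolic PDE. Ricci flow is a special case. One consequence is that Oja's method and GROUSE drain a concentrated error at the constant rate $4\pi$, whatever its shape (Proposition 1).

3. *Steady states.* The step size must now be compared with the squared patch width. Above that scale, Oja's method, GROUSE and simplified PETRELS approach a common square-root profile, whereas full PETRELS collapses (Propositions 2 and 3).

Section II describes the model and the algorithms. Section III states the limits and reviews related work, and Section IV draws their consequences. Section V derives the PDE. The remaining proofs are in the Supplementary Materials at the end.

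*Notation.* We write $\langle b\rangle=\frac1n\sum_{i}b_i$ and $\operatorname{sym}B=(B+B^\top)/2$. Integrals without a domain are over the torus $\mathbb T^p=\mathbb R^p/\mathbb Z^p$. Positive constants $C,c$ may change from line to line.

## II. Problem Formulation and Overview of Algorithms

### A. Observation Model

Let $U\in\mathbb R^{n\times d}$ have orthonormal columns. At step $k$ we observe a mask $\Omega_k$ and the vector
$$y_k=\Omega_k(Uc_k+a_k),\qquad \Omega_k=\operatorname{diag}v(\zeta_k),\quad v(\zeta_k)\in\{0,1\}^n .$$
Here $c_k$ is a coefficient vector, $a_k$ is noise, and $\zeta_k$ is a random label with an arbitrary law. The estimate is $X_k\in\mathbb R^{n\times d}$. We write $u_i,x_{k,i}\in\mathbb R^d$ for the $i$th rows of $\sqrt n\,U$ and $\sqrt n\,X_k$.

In the *patch model*, coordinate $i$ sits at a point $\xi_i\in\mathbb T^p$. The label $\zeta$ is uniform on $\mathbb T^p$, and $v_i(\zeta)=1$ exactly when $\xi_i\in\zeta+[-h/2,h/2]^p$. Each entry is observed with probability $\alpha=h^p$.

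As in [1], every algorithm skips a sample unless $\lambda_{\min}(X^\top\Omega X)>\epsilon$, where $\epsilon>0$. Otherwise it computes
$$w=(X^\top\Omega X)^{-1}X^\top y,\qquad r=y-\Omega Xw .$$

### B. Oja's Method and GROUSE

Oja's method with imputation and step size $\tau$ forms $\tilde X=X+\frac\tau n(Xw+r)w^\top$ and returns $\tilde X(\tilde X^\top\tilde X)^{-1/2}$. Since $X^\top r=0$, this equals
$$X^+=X+\Big[(\cos\vartheta-1)\frac{Xw}{|w|}+\sin\vartheta\,\frac r{|r|}\Big]\frac{w^\top}{|w|}\tag{1}$$
with $\tan\vartheta=\tau|r||w|/(n+\tau|w|^2)$. GROUSE is (1) with $\vartheta=\tau|r||w|/n$. Balzano [5] observed this common form.

### C. PETRELS

With discount factor $1-\mu/n$, PETRELS updates
$$x_i^+=x_i+n^{-1/2}r_iA_i^{-1}w,\qquad A_i^+=\big(1-\tfrac\mu n\big)A_i+\tfrac1n\tilde v_i\,ww^\top .\tag{2}$$
The *full* algorithm [4] has $\tilde v_i=v_i$. The *simplified* algorithm of [1] has $\tilde v_i=\alpha$, so all rows share one matrix. Our results also hold if the first formula uses $A_i^+$, as it does in [4].

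## III. Main Results: Scaling Limits

### A. Performance Metric and Main Ideas

We measure accuracy by the cosine similarity $Q_k=U^\top X_k(X_k^\top X_k)^{-1/2}$. Under patches, this statistic no longer determines the dynamics.

To see why, let $d=1$ and $x_i=g(\xi_i)u_i$ for a smooth positive gain $g$. This estimate fits each small patch almost perfectly, although its cosine similarity can be poor. The algorithms quickly reach such a state. After that, $g$ moves slowly under two effects: overlaps between patches smooth it, and noise inflates it.

### B. The Scaling Limit for Dependent Masks

We assume the following.

- **(A.1)** The noise entries are i.i.d. with mean 0 and variance 1. The $c_k$ are i.i.d. with mean 0 and covariance $\Lambda^2$. Both laws have all moments and do not depend on $n$.
- **(A.2)** The labels are i.i.d., and the sequences $(a_k),(c_k),(\zeta_k)$ are independent.
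- **(A.3)** $U$ and $X_0$ are deterministic with orthonormal columns, and $\langle|u|^4+|x_0|^4\rangle\le C_0$. PETRELS starts from a common fixed $A_0\succ0$.

A *field* is a deterministic pair of $d\times d$ matrices $Z(\zeta,t)$, $B(\zeta,t)$. It is meant to approximate $X_k^\top\Omega X_k$ and $X_k^\top\Omega U$ at time $t=k/n$. Given a field, put $\beta=Z^{-1}B$, $S=\beta\Lambda^2\beta^\top+Z^{-1}$ and
$$P_i=\mathbb E_\zeta[v_i\beta]\Lambda^2,\qquad N_i=\mathbb E_\zeta[v_i\beta\Lambda^2\beta^\top],\qquad D_i=\mathbb E_\zeta[v_iS].$$
For Oja's method and GROUSE, let $\eta_i=\tau I$ and $H_i=\tau N_i+\frac{\tau^2}2\langle D\rangle$. For PETRELS, let $\eta_i=A_i(t)^{-1}$ and $H_i=\eta_iN_i$. Solve
$$\begin{aligned}\dot m_i&=\eta_iP_iu_iu_i^\top-H_im_i,\\ \dot\rho_i&=2\operatorname{sym}(\eta_iP_im_i^\top-H_i\rho_i)+\eta_iD_i\eta_i,\\ \dot A_i&=\mathbb E_\zeta[\tilde v_iS]-\mu A_i\quad\text{(PETRELS only)}\end{aligned}\tag{3}$$
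from $m_i(0)=x_{0,i}u_i^\top$, $\rho_i(0)=x_{0,i}x_{0,i}^\top$ and $A_i(0)=A_0$. The *defect* of the field on $[0,T]$ is
$$\omega_n=\sup_{t\le T}\mathbb E_\zeta\big(\|Z-\langle v\rho\rangle\|+\|B-\langle vm\rangle\|\big).$$

**Theorem 1 (Dependent masks).** *Assume (A.1)–(A.3). Let $(Z,B)$ be bounded by $C_1$ and $C_1$-Lipschitz in $t\in[0,T]$, with $Z$ symmetric and $Z\succeq\epsilon'I$ for some $\epsilon'>\epsilon$. For each of the four algorithms, all large $n$, all $k\le nT$ and all deterministic $\phi_i\in[-1,1]$,*
$$\mathbb E\big\|\langle\phi\,(x_ku^\top-m(\tfrac kn))\rangle\big\|+\mathbb E\big\|\langle\phi\,(x_kx_k^\top-\rho(\tfrac kn))\rangle\big\|\le C(n^{-1/2}+\omega_n).$$
*Given $T,C_0,C_1,\epsilon'$, the algorithm parameters and the laws in (A.1), the constant $C$ depends neither on $n$ nor on the law of the mask.*

Setting $Z=\langle v\rho\rangle$ and $B=\langle vm\rangle$ closes (3) and gives $\omega_n=0$. This choice is admissible for as long as $Z\succeq\epsilon'I$ for every mask. Indeed, $m_i$ and $\rho_i$ are second moments of a linear diffusion, so $BB^\top\preceq Z$ and all coefficients are bounded.

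**Corollary 1 (Balanced masks).** *Assume (A.1)–(A.3) and $\mathbb Ev_i=\alpha>\epsilon$ for all $i$. With $Y=[U,X_0]$, suppose that*
$$\mathbb E_\zeta\big(|\langle v\rangle-\alpha|+\|Y^\top\Omega Y-\alpha Y^\top Y\|\big)=O(n^{-1/2}).\tag{4}$$
*Then $\max_{k\le nT}\mathbb E\|Q_k-Q(k/n)\|=O(n^{-1/2})$. Here $Q(t)$ is the limit in [1, Theorem 1] for Oja's method and GROUSE, and the limit in [1, Theorem 2] for both versions of PETRELS.*

For i.i.d. entries, (4) follows from (A.3) by computing variances. This proves the equivalence of the two versions of PETRELS that was observed in [1].

### C. The Scaling Limit for Small Patches

Now take the patch model with $d=1$ and $\Lambda=\lambda$. We hold the signal-to-noise ratio (SNR) per patch, $\theta=\alpha\lambda^2>0$, fixed. We let $n\to\infty$ first and then $h\to0$. Let $\nu$ denote $\tau$ for Oja's method and GROUSE, and $\mu$ for PETRELS. Put
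$$\delta=\theta h^2/12 .$$

- **(A.4)** The empirical measures of the points $\xi_i$, weighted by $1$, $u_i^2$, $u_ix_{0,i}$ and $x_{0,i}^2$, converge weakly to measures with smooth, strictly positive densities $1$, $f$, $m_0$ and $\rho_0$. These densities do not depend on $h$.
- **(A.5)** As $h\to0$, we have $\nu/\delta\to\kappa\in[0,\infty)$ and $\epsilon/\alpha\to0$. PETRELS starts from $A_0=1/\mu$.

The density $f$ is the local brightness of the signal. The entries $u_i$ themselves may oscillate and change sign. The condition $m_0>0$ is a local version of the correlated initialization used in [1]. Define
$$F=1+\theta f,\qquad \mathcal L\rho=\nabla\cdot\big(f\,\nabla\log(\rho/f)\big),\qquad \mathcal I(\rho)=\int F/\rho .$$

**Theorem 2 (Small patches).** *Assume (A.1)–(A.5). The equation*
$$\partial_s\rho=\chi\,\mathcal L\rho+\kappa\big(\chi^2F/\rho-\gamma\rho\big),\qquad\rho(\cdot,0)=\rho_0,\tag{5}$$
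*has a unique smooth positive solution for all $s\ge0$, where $\chi$ and $\gamma$ are as follows.*

| Algorithm | $\chi$ | $\gamma$ |
|---|---|---|
| Oja's method, GROUSE | $1$ | $\mathcal I(\rho)$ |
| Simplified PETRELS | $1/\mathcal I(\rho)$ | $0$ |
| Full PETRELS | $\rho/F$ | $0$ |

*For every $s>0$ and $k=\lfloor ns/(\nu\delta)\rfloor$,*
$$\lim_{h\to0}\limsup_{n\to\infty}\ \mathbb E\,\frac1n\sum_{i=1}^n\Big(x_{k,i}-\sqrt{\rho(\xi_i,s)/f(\xi_i)}\;u_i\Big)^2=0 .\tag{6}$$
*In particular, $Q_k$ converges in probability, in the same order of limits, to $Q(s)=\int\sqrt{f\hat\rho}$, where $\hat\rho=\rho/\int\rho$.*

### D. Related Work

The closest work is [1], and our proof of Theorem 1 follows its decomposition into drift and martingale terms. Related limit theorems rely on exchangeable coordinates [6] or on finitely many summary statistics [7]. Dey [8] analyzes Oja's method from a random start with complete data. Dependent masks require one statistic for each possible mask. We handle this by taking the supremum over test vectors outside the expectation.

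Narayanamurthy et al. [9] allow deterministic patterns, for a different algorithm and with a limited fraction of each sample missing. Nonnenmacher et al. [10] found experimentally that GROUSE fails to join two recordings whose overlap is small. Liu and Olshevsky [11] relate noiseless rank-one alternating minimization to a consensus iteration, a discrete relative of the heat equation below. Scale growth driven by sampling noise has also been studied in linear autoencoders [12]. We know of no earlier high-dimensional limit for full PETRELS or for patch observations.

Our proof of Theorem 2 combines consistency with monotonicity, in the spirit of Barles and Souganidis [13]. Ricci flow on surfaces is classical [14], and the $4\pi$ law for its point masses is due to Vázquez [15]. We include a proof on the torus, using a subsolution of Guedj and Zeriahi [16]. The new point there is that the law governs these algorithms.

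## IV. Implications of the High-Dimensional Analysis

All statements in this section concern (5). Further limits are therefore taken after $n\to\infty$ and $h\to0$.

### A. Algorithmic Insights

*1. Ricci flow and heat flow.* Let $f\equiv1$ and $\kappa=0$. For Oja's method and GROUSE, (5) becomes
$$\partial_s\rho=\Delta\log\rho .$$
When $p=2$, the metric $\mathbf g=\rho\,(d\xi_1^2+d\xi_2^2)$ has Gauss curvature $-\Delta\log\rho/(2\rho)$. The equation is therefore exactly $\partial_s\mathbf g=-2\operatorname{Ric}(\mathbf g)$. The area of a region is the energy that the estimate places there. For full PETRELS, (5) is instead the linear equation $(1+\theta)\partial_s\log\rho=\Delta\log\rho$.

*2. Patches are not equivalent to a lower SNR.* With independent masks and small steps, Oja's method corrects errors over about $n/(\tau\theta)$ samples. With patches and the same $\theta$, a large-scale gain error takes a factor of order $h^{-2}$ longer. Moreover, if $f$ is not constant, the truth $\hat\rho=f$ is not stationary for any $\kappa>0$. A step size of order $h^2$ already causes a bias of order one.

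### B. Oja's Method and GROUSE: The Lifetime of a Hot Spot

Suppose that the initial estimate puts a fraction $M\in(0,1)$ of its energy in a tiny spot:
$$\rho_0(\xi)=1-M+Mr_0^{-2}j(\xi/r_0),$$
where $j$ is any smooth probability density supported in the unit disc.

**Proposition 1.** *Let $p=2$, $f\equiv1$, $\kappa=0$ and $s>0$, and let $r_0\to0$. For Oja's method and GROUSE, every weak limit point of $\rho(\cdot,s)$ gives the origin mass exactly $(M-4\pi s)_+$. For full PETRELS, $Q(s)\to1$.*

The spot thus survives for $3Mn/(\pi\tau\alpha^2\lambda^2)$ samples. Geometrically, it becomes a thin finger whose cap has total curvature $2\pi$, and Ricci flow removes area at twice the total curvature.

*Proof.* Let $\mathcal G$ be the mean-zero Green function of $\Delta$, so that $\mathcal G=\frac1{2\pi}\log|\xi|+O(1)$. Let $\operatorname{av}_R$ denote the average over the disc of radius $R$ at the origin. By dominated convergence, every probability measure $\sigma$ satisfies
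$$\sigma(\{0\})=\lim_{R\to0}\,2\pi\operatorname{av}_R(\mathcal G*\sigma)/\log R.\tag{7}$$
Put $\phi_s=\mathcal G*\rho_0+\int_0^s\log\rho\,ds'$. Then $\rho=1+\Delta\phi$ and $\partial_s\phi=\log(1+\Delta\phi)$. The minimum principle gives $\rho\ge1-M$, and Jensen's inequality gives $\int\log\rho\le0$. Hence $\phi_s-\mathcal G*\rho(\cdot,s)$ is a constant that is bounded uniformly in $r_0$.

Jensen's inequality also gives $\operatorname{av}_R\phi_s\le\operatorname{av}_R\phi_0-s\log(\pi R^2)$. By (7), the limiting atom is at least $M-4\pi s$.

For the upper bound, fix $s_1>\max(s,M/4\pi)$. Since $\phi_0$ is a mollification of $M\mathcal G$, there is $q>1$ with
$$\int e^{-q\phi_0/s_1}\le\int e^{-qM\mathcal G/s_1}<\infty .$$
So $z=\int e^{-\phi_0/s_1}\ge1$ and $\psi=z^{-1}\mathcal G*e^{-\phi_0/s_1}$ are bounded uniformly in $r_0$. On $[0,s_1]$, define
$$\underline\phi_s=\big(1-\tfrac s{s_1}\big)\phi_0+\tfrac s{s_1}\psi+\int_0^s\log\tfrac{s'}{s_1}\,ds'-Cs .$$
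We have $1+\Delta\underline\phi_s\ge\frac{s}{s_1z}e^{-\phi_0/s_1}$. For large $C$, it follows that $\partial_s\underline\phi<\log(1+\Delta\underline\phi)$. The maximum principle gives $\phi_s\ge\underline\phi_s$. By (7), the atom is at most $(1-s/s_1)M$. Now let $s_1\downarrow\max(s,M/4\pi)$.

For full PETRELS, $\log\rho_0$ tends to a constant in $L^1$. The heat semigroup turns this into uniform convergence at time $s$. ∎

### C. Steady-State Analysis

For the first three algorithms, (5) gives
$$\partial_s\hat\rho=\hat\chi\,\mathcal L\hat\rho+\kappa\hat\chi^2\,\mathcal R\hat\rho,\qquad \mathcal R\rho=F/\rho-\mathcal I(\rho)\rho .\tag{8}$$
Here $\hat\chi=1$ for Oja's method and GROUSE, and $\hat\chi=1/\mathcal I(\hat\rho)$ for simplified PETRELS. Lemma 2 below bounds $\hat\rho$ above and away from zero, uniformly in $s$ and $\kappa$. In particular, $Q(s)$ stays bounded away from zero.

**Proposition 2 (Square-root profile).** *Let $\rho_*=\sqrt F/\int\sqrt F$. For Oja's method, GROUSE and simplified PETRELS,*
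$$\limsup_{s\to\infty}\|\hat\rho-f\|_1\le C\kappa,\qquad \kappa\,\limsup_{s\to\infty}\|\hat\rho-\rho_*\|_1\le\|\mathcal L\rho_*\|_1,$$
*with $C$ independent of $\kappa$. For Oja's method and GROUSE, $\hat\rho$ converges in $L^1$ to a limit that does not depend on $\rho_0$.*

*Proof.* Let $R=\hat\rho/f$ and $\mathcal H=\int\hat\rho\log R$. By the two-sided bounds and $\int fR=1$, the quantities $\mathcal H$, $\|R-1\|_2^2$ and $\|\log R\|_2^2$ are comparable. Poincaré's inequality then gives
$$\partial_s\mathcal H=-\hat\chi\int f|\nabla\log R|^2+\kappa\hat\chi^2\int(\mathcal R\hat\rho)\log R\le-c\mathcal H+C\kappa\sqrt{\mathcal H}.$$
This proves the first bound.

Next, take smooth positive probability densities $\rho_1,\rho_2$ and let $\sigma=\operatorname{sgn}(\rho_1-\rho_2)$. Kato's inequality for $\log(\rho_1/\rho_2)$ gives $\int\sigma(\mathcal L\rho_1-\mathcal L\rho_2)\le0$. Also,
$$\begin{aligned}\int\sigma(\mathcal R\rho_1-\mathcal R\rho_2)&\le-\int F\big|\rho_1^{-1}-\rho_2^{-1}\big|+|\mathcal I(\rho_1)-\mathcal I(\rho_2)|-\mathcal I(\rho_1)\|\rho_1-\rho_2\|_1\\&\le-\mathcal I(\rho_1)\|\rho_1-\rho_2\|_1 .\end{aligned}$$
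Since $\mathcal R\rho_*=0$ and $\hat\chi\,\mathcal I(\hat\rho)\ge1$, we obtain
$$\partial_s\|\hat\rho-\rho_*\|_1\le\hat\chi\big(\|\mathcal L\rho_*\|_1-\kappa\|\hat\rho-\rho_*\|_1\big).$$
As $\hat\chi$ is bounded below, the second bound follows.

When $\hat\chi=1$, the same inequalities show that any two solutions are within $2e^{-\kappa s}$ in $L^1$. For $\kappa>0$, applying this to time shifts gives convergence to a common limit. For $\kappa=0$, the limit is $f$. ∎

**Proposition 3 (Collapse of full PETRELS).** *Let $V$ solve $\nabla\cdot(f\nabla V)=f-1$, and let $\kappa'=\kappa\theta/(1+\theta)$. For full PETRELS and every $\rho_0$, including $\rho_0=f$,*
$$\lim_{s\to\infty}\hat\rho=\frac{fe^{\kappa'V}}{\int fe^{\kappa'V}},\qquad Q(\infty)^2=\frac{\big(\int fe^{\kappa'V/2}\big)^2}{\int fe^{\kappa'V}} .$$
*Unless $f\equiv1$, $Q(\infty)$ is strictly decreasing in $\kappa$. If $\{f=1\}$ has measure zero, then $Q(\infty)\to0$ as $\kappa\to\infty$.*

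*Proof.* With $\psi=\log(\rho/f)$, equation (5) reads
$$F\,\partial_s\psi=\nabla\cdot(f\nabla\psi)+\kappa .\tag{9}$$
One solution is $\kappa s/(1+\theta)+\kappa'V$. Any other differs from it by a solution of the homogeneous equation, which converges uniformly to a constant. This gives both formulas.

The function $\Gamma(z)=\log\int fe^{zV}$ is strictly convex when $f\not\equiv1$. Hence $\log Q(\infty)^2=2\Gamma(\kappa'/2)-\Gamma(\kappa')$ is strictly decreasing.

As $\kappa\to\infty$, the limiting density concentrates on $E=\{V>\max V-\varepsilon\}$ for each $\varepsilon>0$. By Cauchy–Schwarz, $\limsup Q(\infty)^2\le\int_Ef$. The first and second derivatives of $V$ vanish almost everywhere on $\{V=\max V\}$, which forces $f=1$ almost everywhere on that set. The set is therefore null, and we let $\varepsilon\to0$. ∎

Equation (9) shows the mechanism. Noise inflates the local energy at the relative rate $\kappa/F$, which is largest where the signal is weakest. The row-wise matrices $A_i$ make this rate independent of the current energy, so only diffusion opposes the imbalance. In (8), the relative inflation rate is proportional to $F/\hat\rho^2$ and limits itself.

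**Example 1.** Let $f=1+\frac12\cos2\pi z$, where $z$ is the first coordinate on the torus. Then $V=-\log f/(4\pi^2)$, and full PETRELS converges to $\hat\rho\propto f^{\,1-\kappa'/4\pi^2}$. Bright and dim regions exchange roles at $\kappa'=4\pi^2$, that is, at $\mu\sim\pi^2(1+\theta)h^2/3$. With independent masks and the same $\alpha$, $\lambda$ and $\mu$, the steady-state cosine similarity of [1] tends to 1 as $h\to0$.

## V. Derivation of the PDE

Let $\mathcal K$ be the operator that averages over the patch centered at a point. For a gain $g$ and a noise energy $\ell$, define
$$\beta=\frac{\mathcal K(fg)}{\mathcal K(fg^2+\ell)},\qquad\Phi[g,\ell]=\mathcal K\beta-g\,\mathcal K(\beta^2),\qquad D=\mathcal K\Big(\theta\beta^2+\frac1{\mathcal K(fg^2+\ell)}\Big).$$
In (3), replace $(u_i^2,m_i,\rho_i)$ by the densities $(f,fg,fg^2+\ell)$, and measure time by $t=\nu k/n$. This gives
$$\begin{aligned}g'&=\chi\theta\,\Phi[g,\ell]-\tfrac12\nu\gamma g,\\ \ell'&=-\big(2\chi\theta\,\mathcal K(\beta^2)+\nu\gamma\big)\ell+\nu\chi^2D,\\ b'&=D-b .\end{aligned}\tag{10}$$
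In this system, $(\chi,\gamma)$ is $(1,\int D)$, $(1/\int b,0)$ or $(1/b,0)$, in the order of the table. The initial values are $g=m_0/f$, $\ell=\rho_0-m_0^2/f\ge0$ and $b=1$.

The variables $\ell$ and $b$ relax in time of order one. The next lemma identifies the slow motion of $g$. Section S-III justifies both this separation and the passage from (3) to (10).

**Lemma 1.** *For smooth $G>0$ and $L$,*
$$\theta\,\Phi[G,\delta L]=\delta\,\Psi[G,L]+O(\delta^2),\qquad\Psi[G,L]=\frac{\mathcal L(fG^2)+2\theta L/G^2}{2fG}.$$
*The error is uniform when $\|G\|_{C^4}$, $\|1/G\|_\infty$ and $\|L\|_{C^2}$ are bounded.*

*Proof.* Taylor's formula gives $\mathcal K\phi=\phi+\frac\delta{2\theta}\Delta\phi+O(\delta^2)$. Hence $\beta=1/G-\delta\beta_1+O(\delta^2)$, where
$$\beta_1=\frac{\Delta(fG^2)-G\Delta(fG)+2\theta L}{2\theta fG^3}.$$
It follows that $\theta\Phi=\frac\delta2(\Delta G^{-1}-G\Delta G^{-2})+\delta\theta\beta_1+O(\delta^2)$. With $\phi=\log G$,
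$$\begin{aligned}G(\Delta G^{-1}-G\Delta G^{-2})&=\Delta\phi-3|\nabla\phi|^2,\\ \frac{\Delta(fG^2)-G\Delta(fG)}{fG^2}&=\Delta\phi+3|\nabla\phi|^2+2\nabla\log f\cdot\nabla\phi .\end{aligned}$$
The two right-hand sides sum to $\mathcal L(fG^2)/f$. ∎

**Lemma 2.** *Equation (5) has a unique global smooth positive solution. For the first three algorithms, $c\le\hat\rho\le C$ uniformly in $s$ and $\kappa$.*

*Proof.* Full PETRELS gives the linear equation (9). In the other cases it suffices to solve (8), which preserves unit mass. The mass of $\rho$ is then 1 for Oja's method and GROUSE, and $\exp(\kappa\int_0^s\hat\chi\,ds')$ for simplified PETRELS.

The nonlocal coefficients in (8) depend only on time and are locally Lipschitz in the supremum norm. The usual contraction argument therefore gives a unique local solution.

Let $R_\pm$ be the maximum and minimum of $\hat\rho/f$, and let $c_\pm$ be those of $F/f^2$. The maximum principle gives
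$$\partial_s\log(R_+/R_-)\le\kappa\hat\chi^2\big(c_+R_+^{-2}-c_-R_-^{-2}\big).$$
So $R_+/R_-$ never exceeds the larger of its initial value and $\sqrt{c_+/c_-}$. Since $R_-\le1\le R_+$, the bounds follow. The equation is then uniformly parabolic, and the Hölder and Schauder estimates [17] continue the solution for all time. ∎

## VI. Conclusion

With patch observations, the algorithms reconcile local scales by diffusion while noise pulls those scales apart. For Oja's method and GROUSE on a uniform image, this diffusion is Ricci flow. The row-wise normalization of full PETRELS makes no asymptotic difference under independent masks. Under patches it removes hot spots immediately on the diffusive time scale, but it can also destroy the steady-state estimate.

Theorem 2 is limited to rank one, locally correlated initial estimates and finite intervals of slow time. Patch limits at higher rank, gains that change sign, and bounds that are uniform in time remain open.

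## References

[1] C. Wang, Y. C. Eldar and Y. M. Lu, "Subspace estimation from incomplete observations: A high-dimensional analysis," arXiv:1805.06834, 2018.

[2] E. Oja, "Simplified neuron model as a principal component analyzer," *J. Math. Biol.*, 1982.

[3] L. Balzano, R. Nowak and B. Recht, "Online identification and tracking of subspaces from highly incomplete information," *Allerton Conf.*, 2010.

[4] Y. Chi, Y. C. Eldar and R. Calderbank, "PETRELS: Parallel subspace estimation and tracking by recursive least squares from partial observations," *IEEE Trans. Signal Process.*, 2013.

[5] L. Balzano, "On the equivalence of Oja's algorithm and GROUSE," *AISTATS*, 2022.

[6] C. Wang, J. Mattingly and Y. M. Lu, "Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA," arXiv:1712.04332, 2017.

[7] G. Ben Arous, R. Gheissari and A. Jagannath, "High-dimensional limit theorems for SGD: Effective dynamics and critical scaling," *NeurIPS*, 2022.

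[8] A. Dey, "The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$," arXiv:2607.23914, 2026.

[9] P. Narayanamurthy, V. Daneshpajooh and N. Vaswani, "Provable subspace tracking from missing data and matrix completion," arXiv:1810.03051, 2018.

[10] M. Nonnenmacher, S. C. Turaga and J. H. Macke, "Extracting low-dimensional dynamics from multiple large-scale neural population recordings by learning to predict correlations," *NeurIPS*, 2017.

[11] R. Liu and A. Olshevsky, "Asymptotic convergence rate of alternating minimization for rank one matrix completion," *IEEE Control Syst. Lett.*, 2021.

[12] F. Pashakhanloo and J. A. Zavatone-Veth, "Broken scale symmetries in undercomplete linear autoencoders," arXiv:2610.03640, 2026.

[13] G. Barles and P. E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Anal.*, 1991.

[14] R. S. Hamilton, "The Ricci flow on surfaces," *Contemp. Math.*, vol. 71, 1988.

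[15] J. L. Vázquez, "Finite-time blow-down in the evolution of point masses by planar logarithmic diffusion," *Discrete Contin. Dyn. Syst.*, 2007.

[16] V. Guedj and A. Zeriahi, "Regularizing properties of the twisted Kähler–Ricci flow," *J. Reine Angew. Math.*, 2017.

[17] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, 1968.

# Supplementary Materials

## S-I. Proof of Theorem 1

Hats denote coefficients computed from the algorithm's own matrices $A_{k,i}$ and from the empirical field
$$\hat Z=X_k^\top\Omega(\zeta)X_k,\qquad\hat B=X_k^\top\Omega(\zeta)U.$$
On skipped masks, set $w$, $\hat\beta$ and $\hat S$ to zero. On all other masks, $\|\hat Z^{-1}X_k^\top\Omega\|\le\epsilon^{-1/2}$. Also $A_{k,i}\succeq e^{-2\mu T}A_0$ for $n\ge2\mu$. Hence all hatted coefficients are bounded.

Let
$$e_k=\min\{1,\ \mathbb E_\zeta(\|\hat Z-Z\|+\|\hat B-B\|)\},$$
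with $Z,B$ evaluated at time $k/n$. Every skipped mask has $\|\hat Z-Z\|\ge\epsilon'-\epsilon$. Therefore
$$\mathbb P_\zeta(\text{skip})+\mathbb E_\zeta\big(\|\hat\beta-\beta\|+\|\hat S-S\|\big)\le Ce_k.\tag{S-1}$$

### A. One Step

Condition on the past and on a mask that is not skipped. In this subsection, $O(\cdot)$ denotes a bound in every conditional $L^q$ norm with $q<\infty$. Put $z_i=1+|u_i|+|x_{0,i}|+|x_{k,i}|$ and drop the index $k$. We have
$$w=\hat\beta c+\hat Z^{-1}X^\top\Omega a,\qquad r_i=v_i\big(a_i+n^{-1/2}(u_i^\top c-x_i^\top w)\big).$$
Rosenthal's inequality gives $w=O(1)$. It also gives $\Omega Xw=O(1)$, since this vector is a rank-$d$ projection of $y$. Hence $|r|^2/n=\langle v\rangle+O(n^{-1/2})$.

For both choices of $\vartheta$ in (1),
$$\frac{\sin\vartheta}{|r||w|}=\frac\tau n+O(n^{-2}),\qquad\frac{1-\cos\vartheta}{|w|^2}=\frac{\tau^2\langle v\rangle}{2n}+O(n^{-3/2}).$$
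The increment $J_i=x_i^+-x_i$ therefore satisfies
$$J_i=n^{-1/2}r_i\hat\eta_iw-\frac{\tau^2\langle v\rangle}{2n}ww^\top x_i+O(n^{-3/2}z_i).\tag{S-2}$$
For PETRELS, the same formula holds without the middle term. Using $A_i^+$ in (2) changes only the remainder, because $(A_i^+)^{-1}-A_i^{-1}=O(1/n)$.

The variable $a_i$ enters $w$ only through the term $n^{-1/2}v_i\hat Z^{-1}x_ia_i$. Thus
$$\begin{aligned}\mathbb E[r_iw]&=n^{-1/2}v_i\big(\hat Z^{-1}x_i+\hat\beta\Lambda^2u_i-\hat Sx_i\big)=n^{-1/2}v_i\hat\beta\Lambda^2(u_i-\hat\beta^\top x_i),\\ \mathbb E[r_i^2ww^\top]&=v_i\hat S+O(n^{-1/2}z_i^2).\end{aligned}$$
Now average over the mask, and let $\mathbb E_k$ denote expectation given the past. We obtain
$$\begin{aligned}n\,\mathbb E_kJ_i&=\hat\eta_i\hat P_iu_i-\hat H_ix_i+O(n^{-1/2}z_i),\\ n\,\mathbb E_kJ_iJ_i^\top&=\hat\eta_i\hat D_i\hat\eta_i+O(n^{-1/2}z_i^2).\end{aligned}\tag{S-3}$$

### B. Moments and Fluctuations

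By (S-2) and (S-3), $\mathbb E_k|x_i^+|^4\le|x_i|^4+Cz_i^4/n$. Gronwall's inequality gives $\mathbb E\langle z^4\rangle\le C$ for $k\le nT$.

Equation (S-2) also gives $J_i=n^{-1/2}v_ia_i\hat\eta_iw+O(z_i/n)$. Consider any average over $i$ of entries of $x_iu_i^\top$ and $x_ix_i^\top$, with bounded deterministic weights. Applying Rosenthal's inequality to the sum over the $a_i$, and then Hölder's inequality, shows that its increment is $O(\langle z^2\rangle/n)$. Its martingale part up to step $nT$ therefore has $L^2$ norm at most $Cn^{-1/2}$.

For PETRELS, let $E_{k,i}=A_{k,i}-A_i(k/n)$, and let $\iota_k$ indicate that step $k$ is not skipped. Then
$$E_{k+1,i}=\big(1-\tfrac{\mu\iota_k}n\big)E_{k,i}+\tfrac1n\big[\tilde v_iww^\top-\mu\iota_kA_i(\tfrac kn)-\dot A_i(\tfrac kn)\big]+O(n^{-2}).$$
The bracket has bounded second moment. By (S-1), its conditional mean has norm at most $Ce_k$. Doob's and Gronwall's inequalities bound $E_{k,i}$ and give
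$$\|\hat\eta_i-\eta_i\|\le C(\bar e_k+R_i),\qquad\bar e_k=\frac1n\sum_{j<k}e_j,\qquad\mathbb ER_i^2\le\frac Cn .\tag{S-4}$$
Here $R_i$ is $1/n$ plus the largest norm of the martingale part. For Oja's method and GROUSE, (S-4) is trivial.

### C. Closing the Estimate

Regard
$$\Xi_{k,i}=\big(x_{k,i}u_i^\top-m_i(\tfrac kn),\ x_{k,i}x_{k,i}^\top-\rho_i(\tfrac kn)\big)$$
as a vector in $\mathbb R^{2d^2}$. Let $\mathcal E_k=\sup_\phi\mathbb E|\langle\phi\cdot\Xi_k\rangle|$, where the supremum is over deterministic vectors with $|\phi_i|\le1$. For each fixed $\zeta$, the weights $v_i(\zeta)$ are deterministic. Fubini's theorem therefore gives
$$\mathbb Ee_k\le C\mathcal E_k+\omega_n .$$

By (S-3), the drift of $(x_iu_i^\top,x_ix_i^\top)$ is, up to a remainder, the right-hand side of (3) with hatted coefficients. That right-hand side is affine in $(m_i,\rho_i)$. Removing the hats by (S-1) and (S-4) gives
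$$\big|n\,\mathbb E_k(\Xi_{k+1,i}-\Xi_{k,i})-\mathcal T_{k,i}\Xi_{k,i}\big|\le Cz_i^2\big(e_k+\bar e_k+R_i+n^{-1/2}\big),$$
where the linear maps $\mathcal T_{k,i}$ are deterministic and bounded. The time-discretization error is included, since the field is Lipschitz in time.

We now average over $i$ against $\phi_i$ and take expectations.

- The linear term contributes at most $C\mathcal E_k$, because $\mathcal T_{k,i}^\top\phi_i$ is again a bounded deterministic test vector.
- By Cauchy–Schwarz, $\mathbb E\langle z^2(R+n^{-1/2})\rangle\le Cn^{-1/2}$.
- We have $\langle z^2\rangle\le C+C|\langle\operatorname{tr}(x_kx_k^\top-\rho)\rangle|$ and $e_k+\bar e_k\le1+T$. Hence $\mathbb E[\langle z^2\rangle(e_k+\bar e_k)]\le C\,\mathbb E(e_k+\bar e_k)+C\mathcal E_k$.

Summing over steps and adding the martingale part yields
$$\mathcal E_k\le C(n^{-1/2}+\omega_n)+\frac Cn\sum_{j<k}\mathcal E_j .$$
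Gronwall's inequality completes the proof. ∎

## S-II. Proof of Corollary 1

Put $P=\alpha W^{-1}K^\top\Lambda^2$, $N=PKW^{-1}$ and $D=N+W^{-1}$. Define $\eta$ and $H$ from these as in Section III-B. In this notation, the PETRELS equations of [1] are
$$\dot K^\top=\eta P-HK^\top,\qquad\dot W=\eta D\eta,\qquad\dot A=D-\mu A,$$
with $K(0)=U^\top X_0$, $W(0)=I$ and $Q=KW^{-1/2}$. For Oja's method and GROUSE, only the first equation is present and $W\equiv I$.

Take the field $Z=\alpha W\succeq\alpha I$, $B=\alpha K^\top$. Since $\mathbb Ev_i=\alpha$, the coefficients of (3) equal $P,N,D,\eta,H$ for every row and for both versions of PETRELS. Thus $(m_i,\rho_i)$ is one and the same affine function of $(u_iu_i^\top,x_{0,i}u_i^\top,x_{0,i}x_{0,i}^\top)$ for all $i$.

Because $PK=NW$, the pairs $(\langle m\rangle,\langle\rho\rangle)$ and $(K^\top,W)$ solve the same linear ODE, so they agree. Condition (4) now gives $\omega_n=O(n^{-1/2})$. Apply Theorem 1 with $\phi_i=1$. The bound passes to $Q_k$ because $\|Q_k\|\le1$ and $KW^{-1/2}$ is Lipschitz near the limiting trajectory. ∎

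## S-III. Proof of Theorem 2

Well-posedness is Lemma 2. Fix $s>0$. Let $\rho$ solve (5), and write $\bar\chi,\bar\gamma$ for its coefficients. Evaluating $\rho$ at time $\delta t$, put
$$\bar g=\sqrt{\rho/f},\qquad\bar b=F/\rho,\qquad\bar\ell=\kappa\bar\chi\bar b\,\bar g^2/(2\theta).$$
Then (5) is equivalent to
$$\bar g'=\delta\big(\bar\chi\,\Psi[\bar g,\bar\ell]-\tfrac12\kappa\bar\gamma\bar g\big).\tag{S-5}$$
For the solution of (10), define
$$e_g=\|g-\bar g\|_\infty,\qquad e_\ell=\|\ell-\delta\bar\ell\|_\infty,\qquad e_b=\|b-\bar b\|_\infty .$$
We first show that these errors tend to zero at $t=s/\delta$ as $h\to0$.

### A. The Initial Layer

System (10) is an ODE in $C(\mathbb T^p)^3$. Where $fg^2+\ell$ and $b$ are bounded away from zero, it is locally Lipschitz uniformly in $h$. Moreover, $\mathcal K$ tends to the identity uniformly on compact sets of functions. On bounded time intervals, the solution therefore converges to that of the reduced system in which $\mathcal K$ is the identity and $\nu=0$.

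In the reduced system, $fg^2+\ell=\rho_0$ is conserved, and
$$\beta=fg/\rho_0,\qquad g'=\chi\theta\beta\ell/\rho_0\ge0,\qquad\ell'=-2\chi\theta\beta^2\ell .$$
Since $m_0>0$, the functions $\beta,D,b,\chi$ stay bounded above and away from zero. Thus $\ell\to0$ exponentially, $g\to\sqrt{\rho_0/f}$ and $b\to F/\rho_0$, all uniformly.

Consequently, for every $\varepsilon>0$ there is a time $t_0$ at which $e_g+e_\ell+e_b\le\varepsilon$ for all small $h$.

### B. Stability on the Slow Time Scale

Work on $[t_0,s/\delta]$ for as long as the three errors stay below a small constant $e_*$. The constants below do not depend on $h$, $\varepsilon$ or $t_0$. Derivatives of norms are upper right derivatives. Put $\varpi=\delta+|\nu/\delta-\kappa|$. The definitions give
$$\begin{aligned}|\mathcal K(\beta^2)-\bar g^{-2}|+|D-\bar b|+|\gamma-\bar\gamma|&\le C(e_g+e_\ell+\delta),\\ |\chi-\bar\chi|&\le Ce_b .\end{aligned}\tag{S-6}$$

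A Lipschitz bound on $\Phi$ would not suffice over a time of order $1/\delta$, so we use monotonicity. Perturb $g$ in a direction $q\ge0$ with $q(\xi)=0$. The first variations are
$$\partial_q\beta(\zeta)=\frac{\mathcal K\big[fq\,(1-2\beta(\zeta)g)\big](\zeta)}{\mathcal K(fg^2+\ell)(\zeta)},\qquad\partial_q\Phi(\xi)=\mathcal K\big[(1-2g(\xi)\beta)\,\partial_q\beta\big](\xi).$$
Suppose that the gain is within $e_*$ of $\bar g$. For small $e_*$ and $h$, the product $\beta(\zeta)g(\xi')$ is then close to 1 whenever $\xi'$ lies in the patch at $\zeta$. Hence $\partial_q\beta\le0$ and $\partial_q\Phi(\xi)\ge0$.

Let $\xi$ be a point where $g-\bar g=e_g$. Then $g\le\bar g+e_g$ everywhere, with equality at $\xi$. Monotonicity along the segment between these two functions, followed by Lemma 1, gives
$$\theta\Phi[g,\ell](\xi)\le\theta\Phi[\bar g+e_g,\ell](\xi)\le\delta\Psi[\bar g,\bar\ell](\xi)+C(e_\ell+\delta e_g+\delta^2).$$
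The corresponding lower bound holds where $g-\bar g=-e_g$. Together with (S-5) and (S-6), this proves the first of the inequalities
$$\begin{aligned}e_g'&\le Ce_\ell+C\delta(e_g+e_b+\varpi),\\ e_\ell'&\le-ce_\ell+C\delta(e_g+e_b+\varpi),\\ e_b'&\le-e_b+C(e_g+e_\ell+\delta).\end{aligned}\tag{S-7}$$
For the second, let $\Theta=2\chi\theta\mathcal K(\beta^2)+\nu\gamma$, which is bounded away from zero. Then
$$(\ell-\delta\bar\ell)'=-\Theta(\ell-\delta\bar\ell)+(\nu\chi^2D-\delta\Theta\bar\ell)+O(\delta^2).$$
By (S-6) and the choice of $\bar\ell$, the middle term is at most $C\delta(e_g+e_\ell+e_b+\varpi)$ in absolute value. The third inequality follows from (S-6) and $\bar b'=O(\delta)$.

With $C$ and $c$ as in (S-7), set
$$\mathcal E=e_g+\frac{2C}c\,e_\ell+C\Big(1+\frac{2C}c\Big)\delta e_b .$$
For small $h$, (S-7) gives $\mathcal E'\le C'\delta(\mathcal E+\varpi)$. So $\mathcal E\le C''(\varepsilon+\varpi)$ up to time $s/\delta$. The last line of (S-7) then gives a bound of the same form for $e_b$.

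For small $\varepsilon$ and $h$, the errors therefore never reach $e_*$. The solution of (10) exists up to time $s/\delta$, with $fg^2+\ell$ bounded below uniformly in $h$. Since $\varepsilon$ was arbitrary, the errors at that time tend to zero.

### C. Return to the Algorithms

Fix a small $h$. Apply Theorem 1 with $T=s/(\nu\delta)$ and the field
$$Z=\alpha\,\mathcal K(fg^2+\ell)(\zeta),\qquad B=\alpha\,\mathcal K(fg)(\zeta),$$
where step $k$ corresponds to time $\nu k/n$ in (10). By (A.5), $Z\ge c\alpha>\epsilon$.

For every function $\psi$, we have $\mathbb E_\zeta[v_i\psi(\zeta)]=\alpha\mathcal K\psi(\xi_i)$. The coefficients of (3) are therefore
$$P_i=\theta\mathcal K\beta(\xi_i),\qquad N_i=\theta\mathcal K(\beta^2)(\xi_i),\qquad D_i=D(\xi_i),\qquad\eta_i=\nu\chi(\xi_i).$$
Also $\langle D\rangle\to\int D$, uniformly in time. Hence $(m_i,\rho_i)$ is an affine function of $(u_i^2,u_ix_{0,i},x_{0,i}^2)$, whose coefficients converge uniformly to continuous functions of $\xi_i$ and time.

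By (A.4), the empirical measures weighted by $m_i$ and $\rho_i$ converge, both weakly and on every patch. Their limiting densities solve the same linear equations with data $(f,m_0,\rho_0)$. By (10) and uniqueness, these densities are $fg$ and $fg^2+\ell$. Bounded convergence in $\zeta$ and equicontinuity in time now give $\omega_n\to0$.

Finally, expand the square in (6). Apply Theorem 1 with $\phi_i=1$ and with $\phi_i$ proportional to $\bar g(\xi_i)$. As $n\to\infty$, the expectation in (6) converges to
$$\int\big(f(g-\bar g)^2+\ell\big)\le e_g^2+e_\ell+C\delta,$$
evaluated at $t=s/\delta$. By part B, this tends to zero as $h\to0$. ∎
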